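# Curvature-Aware Gradient Filtering Is Only as Stable as SGD with Half the Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kalman filter lets a stochastic optimizer set its own momentum, by weighing gradient noise against the noise in Hessian-vector products. The MEKA filter of Chen et al. (2020) was shown to converge with a constant step size when the second kind of noise is absent. We ask whether the filter's response to this noise helps convergence when it is present. Near a nondegenerate minimum of a smooth objective, we find a sharp threshold: the critical step size of the full-covariance filter equals the mean-square stability limit of SGD with *half* the batch size. Below it, the method converges locally at rate $O(1/t)$. Above it, convergence fails almost surely from every initialization. For the scalar filter used in practice, we determine both the threshold and the limiting distribution. Its asymptotic covariance is exactly $1/(1-\rho^2)$ times that of a filter that ignores Hessian noise, where $\rho$ is explicit and reaches one at the threshold.

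## 1 Introduction

Stochastic gradient methods reduce noise by averaging past gradients, and must decide how quickly to forget them. Chen et al. (2020) proposed leaving this decision to a Kalman filter. Their method, MEKA, carries its gradient estimate to each new iterate with a Hessian-vector product. The noisier this product is, the more weight goes to the fresh gradient. They proved $O(1/t)$ convergence on quadratics in which all samples share one Hessian. In that setting the product is exact, and the gain is simply $1/(t+1)$.

When Hessians vary between samples, a feedback loop appears. A larger gain admits more gradient noise into the estimate, which lengthens the next step. A longer step has a noisier Hessian-vector product, and the filter responds by raising its gain. Does the gain still decay, and does the response improve the result?

We answer in terms of the curvature and noise at the minimum. The loop can sustain itself at step sizes where SGD is stable, and where a filter that ignores Hessian noise converges locally. For the scalar filter, the loop also increases the asymptotic error at every step size below the threshold. Both effects occur even if the filter is given the exact noise covariances.

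## 2 Gradient Filtering in Closed Loop

We minimize an expected loss $f$ over $\mathbb R^d$. The minibatches $\xi_1,\xi_2,\dots$ are independent, and each consists of $n$ iid samples. Write $g(\theta,\xi)$ and $B(\theta,\xi)$ for the minibatch gradient and Hessian, and set $g_t=g(\theta_t,\xi_t)$ and $B_t=B(\theta_t,\xi_t)$. The symbols $\mathbb E_t$ and $\mathrm{Cov}_t$ condition on the history $\mathcal F_t$ of the first $t$ minibatches.

### 2.1 Filter Equations

Fix a step size $\alpha>0$ and initial values $\theta_0$, $m_0$ and $P_0\succ0$. The gradient estimate $m_t$ and its covariance $P_t$ evolve by

$$
\begin{aligned}
\theta_t&=\theta_{t-1}-\alpha m_{t-1},\qquad P_t^-=P_{t-1}+\omega Q_t,\qquad K_t=P_t^-(P_t^-+\Sigma_t)^{-1},\\
m_t&=(I-K_t)(I-\alpha B_t)m_{t-1}+K_tg_t,\qquad P_t=(I-K_t)P_t^- .
\end{aligned}\tag{1}
$$

MEKA is the case $\omega=1$, with $Q_t$ indexed as in the pseudocode of Chen et al. We allow any $\omega\ge0$ in order to compare it with $\omega=0$, the filter that ignores Hessian noise.

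**The covariance structure** is given by a projection $\Pi$. The *full filter* has $\Pi X=X$ and is the version that Chen et al. derive. The *scalar filter* has $\Pi X=(\operatorname{tr}X/d)I$ and is the version that they implement. We require $P_0=\Pi P_0$.

**The noise parameters** are $\Sigma_t=\Pi\,\mathrm{Cov}_{t-1}(g_t)$ and $Q_t=\Pi\,\mathrm{Cov}_{t-1}(\alpha B_tm_{t-1})$. For $n\ge2$, we also allow $Q_t$ to be replaced by its usual unbiased estimate from the per-sample products in $\xi_t$. All proofs cover both choices.

### 2.2 Noise Model Near a Minimum

Let $\theta_*$ satisfy $\nabla f(\theta_*)=0$ and $H=\nabla^2f(\theta_*)\succ0$. Convexity is not needed. We assume the following throughout.

**(A1)** Per-sample gradients and Hessians have finite second moments at every $\theta$. In a ball around $\theta_*$ they are bounded and Lipschitz, uniformly over samples.

**(A2)** For some $\sigma_{\min}>0$, we have $\mathrm{Cov}\,g(\theta,\xi)\succeq\sigma_{\min} I$ for all $\theta$.

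The non-convergence result also needs nondegenerate Hessian noise.

**(A3)** $\mathrm{Cov}(B(\theta_*,\xi)v)\succ0$ for every $v\ne0$.

At the minimum, put $\zeta=g(\theta_*,\xi)$, $\Sigma=\mathrm{Cov}\,\zeta$, $\Xi=B(\theta_*,\xi)-H$ and $A=I-\alpha B(\theta_*,\xi)$. Define two operators on symmetric matrices,

$$
\mathcal N(X)=\alpha^2\,\mathbb E[\Xi X\Xi],\qquad \mathcal T(X)=\mathbb E[AXA]=(I-\alpha H)X(I-\alpha H)+\mathcal N(X).
$$

Both preserve positive semidefiniteness and are self-adjoint for the trace inner product. Linearized SGD is mean-square stable when the spectral radius $\operatorname{sr}(\mathcal T)$ is below one. Since $\mathcal N$ is proportional to $1/n$, the corresponding operator at batch size $n/(1+\omega)$ is $\mathcal T+\omega\mathcal N$.

An informal calculation shows why this operator matters. An observation lowers $P$ by about $X=P\Sigma^{-1}P$ and adds the same amount to the second moment $M$ of $m$:

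$$
M\mapsto\mathcal T(M)+X,\qquad P\mapsto P+\omega\mathcal N(M)-X.
$$

So $M+P$ changes by $(\mathcal T+\omega\mathcal N)(M)-M$. For MEKA, Hessian noise enters twice: once in the estimate and once in the filter's uncertainty about it.

For the scalar filter, the relevant quantities are

$$
S=\sum_{j\ge0}\mathcal N\mathcal T^j(\Sigma),\qquad \rho=\frac{\operatorname{tr}S}{\operatorname{tr}\Sigma},
$$

with $\rho=\infty$ if the series diverges. One can read $\rho$ as the fraction of the uncertainty removed by an observation that later returns through $Q_t$. Under (A3), the trace of the $j$th term is comparable to $\operatorname{tr}\mathcal T^j(I)$, and hence to $\operatorname{sr}(\mathcal T)^j$. In that case $\rho$ is finite exactly when $\operatorname{sr}(\mathcal T)<1$.

## 3 Related Work

Vuckovic (2018) applied Kalman filtering to stochastic gradients, and Arnold et al. (2019) transported past gradients under a common Hessian. Recursive momentum methods transport the estimate with gradient differences (Cutkosky and Orabona, 2019) or Hessian-vector products (Tran and Cutkosky, 2022). Adaptive variants such as STORM+ (Levy et al., 2021) use weights that decrease by construction. The gain in (1) can increase, so its decay is part of what has to be decided.

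The closest asymptotic results concern the prescribed gain $1/t$. Devraj et al. (2018, Proposition 3) computed its limiting covariance for linear problems with $\operatorname{sr}(\mathcal T)<1$. Li et al. (2020, Theorem 3) proved a central limit theorem for ROOT-SGD on strongly convex objectives with small constant step sizes. In our notation both obtain $H^{-1}(\Sigma+S)H^{-1}$, so the covariance for $\omega=0$ below is theirs. We determine what changes when the filter chooses the gain.

The stability criterion for SGD in terms of $\mathcal T$ is due to Ma and Ying (2021), and Mulayoff and Michaeli (2024) gave the critical step size in closed form. Andreyev et al. (2026) study momentum with a fixed coefficient. These criteria concern linear recursions, whereas (1) is nonlinear even for a quadratic objective.

In control theory, the influence of actions on estimation uncertainty is called the dual effect (Bar-Shalom and Tse, 1974). It is known to obstruct the separate design of filter and controller, for example under control-dependent noise (Todorov, 2005) or bilinear observations (Sattar et al., 2025). Our results quantify an instance of this effect. The proofs use the standard device of correcting a Lyapunov function by the solution of a Poisson equation (Benveniste et al., 1990).

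## 4 Convergence in the Noisy Curvature Setting

We define two regimes for each filter.

| | Subcritical | Supercritical ($\omega>0$) |
|---|---|---|
| Full filter | $\operatorname{sr}(\mathcal T+\omega\mathcal N)<1$ | $\operatorname{sr}(\mathcal T+\omega\mathcal N)>1$ |
| Scalar filter | $\operatorname{sr}(\mathcal T)<1$ and $\omega\rho<1$ | $\omega\rho>1$ |

Under (A3) and for $\omega>0$, this leaves out only the boundary cases $\operatorname{sr}(\mathcal T+\omega\mathcal N)=1$ and $\omega\rho=1$.

**Proposition 1.** *The following holds for either filter.*

**(a)** *Suppose the filter is subcritical, and fix $a\ge1$. There is a constant $C$ such that, for all sufficiently small $\varepsilon>0$, the conditions*

$$
P_0\succeq\varepsilon I,\qquad |\theta_0-\theta_*|^2+|m_0|^2+\|P_0\|\le a\varepsilon
$$

*imply that there is an event $\Omega_0$ of probability at least $1-C\varepsilon^{1/3}$ on which $\theta_t\to\theta_*$, and*

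$$
\mathbb E\big[|\theta_t-\theta_*|^2\mathbf 1_{\Omega_0}\big]\le\frac{C}{t+1/\varepsilon}.
$$

**(b)** *Suppose the filter is supercritical and (A3) holds. There are $r,c>0$ such that, from every initialization, almost surely*

$$
\liminf_{T\to\infty}\frac1T\,\#\{t\le T:\ |\theta_t-\theta_*|>r\}\ge c .
$$

For full-covariance MEKA, the critical step size is therefore that of SGD at batch size $n/2$. Beyond it, the iterates spend a positive fraction of their time away from the minimum. If $f$ is strongly convex, the time-averaged suboptimality stays bounded away from zero. Setting $\omega=0$ restores local convergence on the whole stability range of SGD at batch size $n$.

## 5 The Self-Tuned Scalar Gain Loses Efficiency

Below the threshold, the effect of the loop on the scalar filter can be computed exactly. Write $K_t=k_tI$ and $\mathcal E=\{\theta_t\to\theta_*\}$.

**Proposition 2.** *Suppose the scalar filter is subcritical, with any initialization. Almost surely on $\mathcal E$,*

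$$
t\,k_t\to\frac1{1-\omega\rho}.
$$

*If $\mathbb P(\mathcal E)>0$, then conditionally on $\mathcal E$, the vector $\sqrt t\,(\theta_t-\theta_*)$ converges in distribution to a centered Gaussian with covariance*

$$
\frac{1}{1-\omega^2\rho^2}\,H^{-1}(\Sigma+S)H^{-1}.
$$

When $\rho>0$, every positive weight on $Q_t$ increases the asymptotic error in every direction. For MEKA the factor is $1/(1-\rho^2)$, which diverges at the threshold.

**The filter reports its error correctly.** For $\omega=1$, the proof shows that $t\operatorname{tr}P_t\to\operatorname{tr}\Sigma/(1-\rho)$. This is also the trace of the limiting covariance of $\sqrt t\,(m_t-\nabla f(\theta_t))$. The loss of efficiency therefore does not come from misjudging the size of the error. Each gain is chosen for the current estimate, without regard to the Hessian noise that the resulting steps will generate.

**Least squares.** Take features $x$ uniform on the sphere of radius $\sqrt d$, with $d\ge2$. Let the labels be $x^\top\theta_*$ plus independent, bounded, centered noise of unit variance, and let the loss be half the squared residual. Then $H=I$ and $\Sigma=I/n$. For a unit vector $v$, the eigenvalues of $\mathrm{Cov}(xx^\top v)$ are $d/(d+2)$ and $(2d-2)/(d+2)$, and (A1)–(A3) hold.

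With $\nu=(d-1)/n$, we have $\mathcal N(I)=\alpha^2\nu I$. So $I$ is a positive definite eigenvector of $\mathcal T+\omega\mathcal N$, and its eigenvalue is the spectral radius. The two filters then have the same threshold, and

$$
\alpha_{\rm SGD}=\frac2{1+\nu},\qquad \alpha_{\rm MEKA}=\frac2{1+2\nu},\qquad \rho=\frac{\alpha\nu}{2-\alpha-\alpha\nu}\quad\text{for }\alpha<\alpha_{\rm SGD}.
$$

The step size $1/\lambda_{\max}(H)=1$ suffices for convergence under a common Hessian. Here MEKA fails to converge with it whenever $n<2(d-1)$. For $n=1$ and the per-sample step size $\alpha=1/d$, the scalar filter is subcritical. Its limiting covariance is $dI$, compared with $(2-1/d)I$ when $Q_t$ is discarded.

## 6 Conclusion

A gradient filter generates its own process noise through the steps it takes. This lowers the critical step size of full-covariance MEKA to that of SGD with half the batch, and inflates the asymptotic covariance of scalar MEKA by $1/(1-\rho^2)$.

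Our convergence guarantee is local, while the non-convergence result holds from every initialization. We have not treated the boundary cases, estimated gradient covariances, adaptive step sizes, or the limiting distribution of the full filter. The results also leave room for $Q_t$ to be useful early in training.

## Appendix A: Proofs

The constants $c,C>0$ are deterministic and may change from line to line. Write $A_t,\Xi_t,\zeta_t$ for $A,\Xi,\zeta$ evaluated on $\xi_t$. Set $\bar\Sigma=\Pi\Sigma$ and

$$
e_t=m_t-\nabla f(\theta_t),\qquad h_t=|\theta_t-\theta_*|+|m_t|+\|P_t\|,\qquad D_t=|m_t|^2+\|P_t\|^2 .
$$

From (1),

$$
K_t=P_t\Sigma_t^{-1},\qquad P_t^{-1}=(P_t^-)^{-1}+\Sigma_t^{-1}\preceq P_{t-1}^{-1}+\Sigma_t^{-1}.\tag{2}
$$

Lemmas 1 and 2, proved at the end, provide matrices $U,W\succ0$ and a linear map $b$ with the following property. If

$$
y_t=\operatorname{tr}(UP_t),\qquad \Psi_t=m_t^\top Wm_t+b(P_t)^\top m_t,\tag{3}
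$$

then, whenever $h_t$ is at most a small constant $h_*$,

$$
\mathbb E_t[y_{t+1}+\Psi_{t+1}]-y_t-\Psi_t\ \begin{cases}\le-cD_t&\text{in the subcritical case,}\\ \ge cD_t&\text{in the supercritical case under (A3).}\end{cases}\tag{4}
$$

We decrease $h_*$ as needed.

### Proof of Proposition 1(a)

Let $|e|_*^2=e^\top\bar\Sigma^{-1}e$. In Lemma 1(iv), we have $\tilde K_{t+1}=P_t\bar\Sigma^{-1}+O(h_t\|P_t\|)$, and the noise is conditionally centered with squared norm $O(D_t)$. Using $h_t^3\|P_t\|\le D_t+h_t^6$, we get for $h_t\le h_*$

$$
\mathbb E_t|e_{t+1}|_*^2\le|e_t|_*^2-2e_t^\top\bar\Sigma^{-1}P_t\bar\Sigma^{-1}e_t+C(D_t+h_t^6).
$$

Set $V_t=y_t+\Psi_t+\eta|e_t|_*^2$ for a small fixed $\eta>0$. For $h_t\le h_*$, this is comparable to $\|P_t\|+|m_t|^2+|e_t|^2$. Since $H\succ0$, we also have $|\theta_t-\theta_*|\le C|m_t-e_t|$, so $h_t^2\le CV_t$. Together with (4), this gives

$$
\mathbb E_tV_{t+1}\le V_t-cD_t-2\eta\, e_t^\top\bar\Sigma^{-1}P_t\bar\Sigma^{-1}e_t+CV_t^3.\tag{5}
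$$

Put $T_t=t+\|\bar\Sigma\|/\varepsilon$, and let $\tau$ be the first time that $h_t>h_*$ or $V_t>T_t^{-2/3}$. For small $\varepsilon$, we have $V_0\le C\varepsilon$ and $\tau>0$. If $t<\tau$, then $h_t\le C\varepsilon^{1/3}$, so $h_{t+1}\le h_*$ by Lemma 1(i). Thus $V_{t\wedge\tau}\ge0$, and $V_\tau>T_\tau^{-2/3}$ when $\tau$ is finite.

Suppose $t<\tau$. For $1\le j\le t$ we have $\Sigma_j^{-1}\preceq\frac43\bar\Sigma^{-1}$, so (2) yields $P_t\succeq\frac{3}{4T_t}\bar\Sigma$. The third term of (5) is therefore at most $-\frac3{2T_t}(V_t-y_t-\Psi_t)$. By Young's inequality and because $T_t$ is large,

$$
\frac3{2T_t}(y_t+\Psi_t)\le \frac{C(\|P_t\|+|m_t|^2)}{T_t}\le cD_t+\frac C{T_t^2},
$$

with the same $c$ as in (5). Since $V_t^3\le T_t^{-2}$, we obtain

$$
\mathbb E_tV_{t+1}\le\Big(1-\frac3{2T_t}\Big)V_t+\frac C{T_t^2}\qquad\text{on }\{t<\tau\}.\tag{6}
$$

Now $(T+1)^{2/3}(1-\frac3{2T})\le T^{2/3}$, so

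$$
\mathbb P(\tau\le t)\le\mathbb E\big[T_{t\wedge\tau}^{2/3}V_{t\wedge\tau}\big]\le T_0^{2/3}V_0+C\sum_{j\ge0}T_j^{-4/3}\le C\varepsilon^{1/3}.
$$

On $\Omega_0=\{\tau=\infty\}$ we have $V_t\to0$, and hence $\theta_t\to\theta_*$. By (6), the sequence $v_t=\mathbb E[V_t\mathbf 1_{t<\tau}]$ satisfies $v_{t+1}\le(1-\frac3{2T_t})v_t+C/T_t^2$. Induction gives $v_t\le\max\{2C,T_0V_0\}/T_t$, which proves the rate. ∎

### Proof of Proposition 1(b)

We show that the precision $1/y_t$ drifts downward whenever $h_t$ is small. Note that $y_t$ is comparable to $\|P_t\|$. By (2) and (A2), $P_{t+1}\succeq P_t/(1+\|P_t\|/\sigma_{\min})$. So there is a constant $C_1$ such that, at all times,

$$
1/y_{t+1}\le1/y_t+C_1.\tag{7}
$$

By (A3), $\mathcal N(U)\succ0$. For $h_t\le h_*$, Lemma 1 and $W\succ0$ therefore give

$$
\mathbb E_ty_{t+1}-y_t\ge cD_t-Cy_t^2,\qquad|y_{t+1}-y_t|\le CD_t,\qquad-Cy_t^2\le\Psi_t\le CD_t.\tag{8}
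$$

We claim that there are an integer $J$ and constants $L,\bar h>0$ such that

$$
Z_t:=\max\{1/y_{t+J}-1/y_t,\,-L\}\quad\text{satisfies}\quad\mathbb E_tZ_t\le-\tfrac12\quad\text{whenever }h_t\le\bar h.\tag{9}
$$

We choose $J$ first, then an auxiliary constant $\Lambda\ge1$, then $L$, and finally $\bar h$. Below, $c$ and $C$ do not depend on these choices. Condition on $\mathcal F_t$, relabel time $t$ as $0$, and write $y=y_0$. For small $\bar h$, Lemma 1(i) ensures $h_j\le h_*$ for all $j\le J$.

*Case 1: $|m_0|\le\Lambda y$.* By Lemma 1(i), there is $C'=C'(J,\Lambda)$ with $|y_j-y|\le C'y^2$ for $j\le J$. For small $\bar h$, this gives $y/2\le y_j\le2y$ and $D_j\ge cy^2$.

Let $a_j=\min\{1,(J-j)/\sqrt J\}$. Combining (4) with weight $a_j$ and the first bound of (8) with weight $1-a_j$ gives

$$
\mathbb E\big[y_{j+1}-y_j+a_j(\Psi_{j+1}-\Psi_j)\big]\ge c\,\mathbb ED_j-C(1-a_j)y^2 .
$$

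Since $a_0=1$, $a_J=0$ and $D_{j+1}\le CD_j$, summation by parts yields

$$
\sum_{j<J}a_j(\Psi_{j+1}-\Psi_j)=-\Psi_0+\sum_{j=1}^J(a_{j-1}-a_j)\Psi_j\le Cy^2+\frac C{\sqrt J}\sum_{j<J}D_j .
$$

Also $\sum_{j<J}(1-a_j)\le\sqrt J$. For a large $J$, independent of $\Lambda$, we conclude that

$$
\mathbb E[y_J-y]\ge\Big(c-\frac C{\sqrt J}\Big)\sum_{j<J}\mathbb ED_j-C\sqrt J\,y^2\ge y^2 .
$$

Now

$$
\frac1{y_J}-\frac1y=-\frac{y_J-y}{y^2}+\frac{(y_J-y)^2}{y^2y_J}.
$$

The left side is at most $2C'$ in absolute value, and the last term is at most $2C'^2y$. So (9) holds if $L\ge2C'$ and $\bar h$ is small.

*Case 2: $|m_0|>\Lambda y$.* For large $\Lambda$, (8) shows that $y_1-y$ has mean at least $c|m_0|^2$ and is at most $C|m_0|^2$. Hence there are $c_1,c_2>0$, independent of $J$ and $\Lambda$, such that $y_1-y\ge2c_1\Lambda^2y^2$ with probability at least $c_2$. On that event, $1/y_1-1/y\le-c_1\Lambda^2$ for small $\bar h$. If $L\ge c_1\Lambda^2$, then (7) gives

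$$
\mathbb EZ_0\le C_1J-c_1c_2\Lambda^2 .
$$

This is at most $-1/2$ for large $\Lambda$, which proves (9).

Return to the original time index. The variables $Z_{iJ}$ lie in $[-L,C_1J]$, and $\sum_{i<N}Z_{iJ}\ge-1/y_0$ for every $N$. By (9),

$$
\mathbb E_{iJ}Z_{iJ}\le-\tfrac12+\big(C_1J+\tfrac12\big)\mathbf 1\{h_{iJ}>\bar h\}.
$$

The strong law for bounded martingale differences shows that $\{i:h_{iJ}>\bar h\}$ has lower density at least $1/(2C_1J+1)$, almost surely. By Lemma 3, each such time $iJ>\ell$ forces $|\theta_t-\theta_*|>r$ for some $t\in[iJ-\ell,iJ+1]$. Each $t$ lies in at most $\ell+2$ of these windows, and the result follows. ∎

### Proof of Proposition 2

Write $P_t=p_tI$, $P_t^-=p_t^-I$, $Q_t=q_tI$, $\Sigma_t=\sigma_tI$ and $\bar\Sigma=\sigma I$. Let $G=\mathcal N(I)/d$ and $\kappa=1/(1-\omega\rho)$. In the variables $\lambda_t=1/p_t$, $z_t=m_t/p_t$ and $s_t=p_{t-1}/p_t^-\in(0,1]$, the filter reads exactly

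$$
z_t=s_t(I-\alpha B_t)z_{t-1}+\frac{g_t}{\sigma_t},\qquad \lambda_t=\lambda_{t-1}+\frac1{\sigma_t}-\omega s_t\frac{q_t}{p_{t-1}^2}.\tag{10}
$$

For $\theta_t$ near $\theta_*$, we have $q_t/p_{t-1}^2\le C|z_{t-1}|^2$, and so

$$
1-s_t\le\min\{1,\,Cp_{t-1}|z_{t-1}|^2\}\le C\sqrt{p_{t-1}}\,|z_{t-1}|.\tag{11}
$$

By Lemma 3, $h_t\to0$ on $\mathcal E$. In Steps 1 and 2, limits are almost sure on $\mathcal E$, and sums may omit finitely many initial terms.

**Step 1: a law of large numbers.** Define $|v|_\circ^2=v^\top\big(\sum_{j\ge0}\mathcal T^j(I)\big)v$. Then $\mathbb E|Av|_\circ^2=|v|_\circ^2-|v|^2$. By (A1) and compactness of the unit sphere, there are $\beta\in(2,4]$, $\gamma<1$ and $r>0$ such that

$$
\mathbb E|(I-\alpha B(\theta,\xi))v|_\circ^\beta\le\gamma^\beta|v|_\circ^\beta\qquad\text{for all }v\text{ and }|\theta-\theta_*|\le r.\tag{12}
$$

By Jensen's inequality, the same holds with exponent $2$.

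Fix a time $t_1$. Let $\chi_t$ indicate that $|\theta_j-\theta_*|\le r$ for all $t_1<j\le t$, an event in $\mathcal F_{t-1}$. Since $s_t\le1$ and $g_t/\sigma_t$ is bounded on this event, (10), (12) and Minkowski's inequality give $\sup_{t\ge t_1}\mathbb E_{t_1}[\chi_t|z_t|^\beta]<\infty$. Hence $\sum_tt^{-\beta/2}\chi_t|z_t|^\beta<\infty$ almost surely. Every path in $\mathcal E$ has $\chi_t\equiv1$ for some $t_1$, so $|z_t|^2=o(t)$.

Chow's strong law states that, for $1\le q\le2$, martingale differences $X_t$ satisfy $\sum_{j\le t}X_j=o(t)$ almost surely on $\{\sum_tt^{-q}\mathbb E_{t-1}|X_t|^q<\infty\}$ (Hall and Heyde, 1980, Theorem 2.18). Let $Y_t$ be adapted, with $|Y_t|\le C(1+|z_{t-1}|^2)$ whenever $|\theta_t-\theta_*|\le r$. Apply the strong law to $\chi_t(Y_t-\mathbb E_{t-1}Y_t)$, conditionally on $\mathcal F_{t_1}$ and with $q=\beta/2$. This gives

$$
\sum_{j\le t}(Y_j-\mathbb E_{j-1}Y_j)=o(t).\tag{13}
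$$

For any quadratic polynomial $\varphi$, take $Y_j=\varphi(z_j)$ and use $\varphi(z_t)=o(t)$ to obtain

$$
\sum_{j\le t}\big(\mathbb E_{j-1}\varphi(z_j)-\varphi(z_{j-1})\big)=o(t).\tag{14}
$$

For $\varphi=|\cdot|_\circ^2$, the summand is eventually at most $C-c|z_{j-1}|^2$ by (12). Therefore $\sum_{j\le t}|z_j|^2=O(t)$, and errors of size $o(1+|z_{j-1}|^2)$ sum to $o(t)$.

**Step 2: the gain.** Let $F=\omega\sum_{j\ge0}\mathcal T^j(G)\succeq0$, so that $F-\mathcal T(F)=\omega G$ and $\operatorname{tr}(F\Sigma)=\omega\rho\sigma$. Define

$$
\varphi(z)=z^\top Fz+\frac2\sigma z^\top(\alpha H)^{-1}\mathbb E[AF\zeta].
$$

Expanding the square gives $\mathbb E\varphi(Az+\zeta/\sigma)-\varphi(z)=\omega\rho/\sigma-\omega z^\top Gz$.

Write $z=z_{t-1}$. By (10), $z_t=s_tA_tz+\zeta_t/\sigma+O(h_{t-1}(1+|z|))$. By (11), $(1-s_t)|z|\le C\sqrt{p_{t-1}}|z|^2$. Thus

$$
\mathbb E_{t-1}\varphi(z_t)-\varphi(z)=\frac{\omega\rho}\sigma-\omega z^\top Gz-R_t+o(1+|z|^2),
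$$

where $R_t=\mathbb E_{t-1}[(1-s_t^2)z^\top A_tFA_tz]$ lies between $0$ and $Cp_{t-1}|z|^4$. Moreover, $\mathbb E_{t-1}q_t/p_{t-1}^2=z^\top Gz+o(|z|^2)$. Combining these facts with (13) and (14) gives

$$
\frac1t\sum_{j\le t}\Big(\omega\frac{q_j}{p_{j-1}^2}+R_j\Big)\to\frac{\omega\rho}\sigma .\tag{15}
$$

Since $R_j\ge0$ and $s_j\le1$, (10) and (15) imply $\liminf\lambda_t/t\ge(1-\omega\rho)/\sigma>0$. Hence $p_t|z_t|^2\to0$, which gives $s_t\to1$ and $R_t=o(1+|z_{t-1}|^2)$. Using (10) and (15) again yields $\lambda_t/t\to(1-\omega\rho)/\sigma$. Since $k_t=p_t/\sigma_t$, we obtain $tk_t\to\kappa$. We also obtain $\sqrt t\,m_t=\sqrt t\,p_tz_t\to0$.

**Step 3: a stationary comparison process.** Extend the iid sequence $\xi_t$ to $t\le0$, and include the new variables in $\mathcal F_0$. Define

$$
\bar z_t=\frac1\sigma\sum_{j\ge0}A_t\cdots A_{t-j+1}\zeta_{t-j},\qquad \bar u_t=\zeta_t-\alpha\sigma\,\Xi_t\bar z_{t-1},\qquad \bar e_t=\frac\kappa{t^{\kappa}}\sum_{j=1}^tj^{\kappa-1}\bar u_j .
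$$

The first series has centered, uncorrelated terms. It converges in $L^2$, has covariance $\sigma^{-2}\sum_j\mathcal T^j(\Sigma)$, and solves $\bar z_t=A_t\bar z_{t-1}+\zeta_t/\sigma$. So $\bar u_t$ is a stationary ergodic martingale difference sequence with covariance $\Sigma+S$. The cross terms vanish because $\bar z_{t-1}$ is centered and independent of $\xi_t$. In particular, $\mathbb E|\bar e_t|^2=O(1/t)$.

By the ergodic theorem and summation by parts, the conditional covariances of the terms of $\sqrt t\,\bar e_t$ have a sum that tends to

$$
\Gamma=\frac{\kappa^2}{2\kappa-1}(\Sigma+S)=\frac{\Sigma+S}{1-\omega^2\rho^2}.
$$

The Lindeberg condition holds by stationarity, since all weights are $O(t^{-1/2})$. These two conditions imply stable convergence of $\sqrt t\,\bar e_t$ to $N(0,\Gamma)$ (Hall and Heyde, 1980, Corollary 3.1, applied to linear functionals). As $\Gamma$ is deterministic, the same limit holds conditionally on $\mathcal E$.

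**Step 4: coupling.** Put $\tilde k_t=p_{t-1}/(p_{t-1}+\sigma_t)$. For $h_{t-1}\le h_*$, Lemma 1(iv) becomes

$$
e_t=(1-\tilde k_t)e_{t-1}+\tilde k_tu_t+O(|m_{t-1}|^2),\qquad u_t=g_t-\nabla f(\theta_t)-\alpha\sigma_t\big(B_t-\nabla^2f(\theta_t)\big)z_{t-1}.
$$

The quantity $\delta_t=h_{t-1}+|t\tilde k_t-\kappa|+\sqrt t\,|m_{t-1}|$ is $\mathcal F_{t-1}$-measurable and tends to zero almost surely on $\mathcal E$. Fix $\eta>0$. By Egorov's theorem, there are deterministic numbers $\varepsilon_t\downarrow0$, a large time $t_1$ and a constant $L$ such that

$$
|z_{t_1}|+|e_{t_1}|\le L,\qquad\delta_j\le\varepsilon_j\quad\text{for all }j>t_1
$$

holds on all of $\mathcal E$ except a set of probability at most $\eta$. Now let $\chi_t$ indicate that these conditions hold for $j\le t$. It is $\mathcal F_{t-1}$-measurable for $t>t_1$. On $\{\chi_t=1\}$, the variance $p_{t-1}$ is comparable to $1/t$, so

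$$
1-s_t\le C\varepsilon_t^2,\qquad|m_{t-1}|^2\le C\varepsilon_tt^{-3/2}|z_{t-1}|.
$$

On the same event,

$$
z_t-\bar z_t=s_t(I-\alpha B_t)(z_{t-1}-\bar z_{t-1})+O\big(\varepsilon_t(1+|\bar z_{t-1}|)\big).
$$

By (12) and Minkowski's inequality, $\chi_t(z_t-\bar z_t)\to0$ in $L^2$. Consequently $\chi_tz_{t-1}$ is bounded in $L^2$, and $\chi_t(u_t-\bar u_t)\to0$ in $L^2$.

Since $\bar e_t=(1-1/t)^\kappa\bar e_{t-1}+\kappa\bar u_t/t$, we have on $\{\chi_t=1\}$

$$
e_t-\bar e_t=(1-\tilde k_t)(e_{t-1}-\bar e_{t-1})+\Big[\tilde k_tu_t-\frac\kappa t\bar u_t\Big]+\Big[\big(1-\tilde k_t-(1-1/t)^\kappa\big)\bar e_{t-1}+O(|m_{t-1}|^2)\Big].
$$

After multiplication by $\chi_t$, the first bracket is conditionally centered with $L^2$ norm $o(1/t)$, and the second has $L^2$ norm $o(t^{-3/2})$. Also $\tilde k_t\ge3/(4t)$, because $\kappa\ge1$. So $v_t=\mathbb E[\chi_t|e_t-\bar e_t|^2]$ satisfies

$$
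\sqrt{v_t}\le\Big(\big(1-\tfrac3{4t}\big)^2v_{t-1}+o(t^{-2})\Big)^{1/2}+o(t^{-3/2}).
$$

Squaring with $(x+x')^2\le(1+\frac1{8t})x^2+(1+8t)x'^2$ gives $v_t\le(1-\frac5{4t})v_{t-1}+o(t^{-2})$ for large $t$. Hence $tv_t\to0$.

As $\eta$ was arbitrary, $\sqrt t\,(e_t-\bar e_t)\to0$ in probability on $\mathcal E$. Finally, on $\mathcal E$ we have $m_t-e_t=\nabla f(\theta_t)=(H+o(1))(\theta_t-\theta_*)$ and $\sqrt t\,m_t\to0$. The conditional limit law of $\sqrt t\,(\theta_t-\theta_*)$ is therefore $N(0,H^{-1}\Gamma H^{-1})$. ∎

### Auxiliary Lemmas

For symmetric matrices $U=\Pi U$ and $W$, define

$$
\begin{aligned}
b(P)&=2(\alpha H)^{-1}\,\mathbb E[AWP\bar\Sigma^{-1}\zeta],\\
\Phi(m,P)&=m^\top\big(\mathcal T(W)+\omega\mathcal N(U)-W\big)m+\operatorname{tr}(WP\bar\Sigma^{-1}\Sigma\bar\Sigma^{-1}P)-\operatorname{tr}(UP\bar\Sigma^{-1}P).
\end{aligned}
$$

**Lemma 1.** *Define $y_t$ and $\Psi_t$ by (3). There is $h_*>0$ such that the following hold, with deterministic constants, whenever $h_t\le h_*$.*

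*(i) $h_{t+1}\le Ch_t$, $D_{t+1}\le CD_t$ and $\|P_{t+1}-P_t\|\le CD_t$.*

*(ii) $\mathbb E_ty_{t+1}-y_t=\omega\, m_t^\top\mathcal N(U)m_t+O(\|P_t\|^2+h_tD_t)$.*

*(iii) $\mathbb E_t[y_{t+1}+\Psi_{t+1}]-y_t-\Psi_t=\Phi(m_t,P_t)+O(h_tD_t)$.*

*(iv) With $\tilde K_{t+1}=P_t(P_t+\Sigma_{t+1})^{-1}$, we have $e_{t+1}=(I-\tilde K_{t+1})e_t+w_{t+1}+O(|m_t|^2)$, where*

$$
w_{t+1}=\tilde K_{t+1}\big(g_{t+1}-\nabla f(\theta_{t+1})\big)-\alpha(I-\tilde K_{t+1})\big(B_{t+1}-\nabla^2f(\theta_{t+1})\big)m_t
$$

*satisfies $\mathbb E_tw_{t+1}=0$ and $|w_{t+1}|^2\le CD_t$.*

*Proof.* Drop the index $t$ and write $+$ for $t+1$. By (A1), the differences $g_+-\zeta_+$, $(I-\alpha B_+)-A_+$ and $\Sigma_+-\bar\Sigma$ are $O(h)$. For both the exact and the empirical $Q_+$, we have $\|Q_+\|\le C|m|^2$ and $\mathbb E_tQ_+=\Pi\mathcal N(mm^\top)+O(h|m|^2)$. Substituting into (1) gives

$$
\begin{aligned}
K_+&=\tilde K_++O(|m|^2)=P\bar\Sigma^{-1}+O(|m|^2+h\|P\|),\\
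P_+&=P+\omega Q_+-P\bar\Sigma^{-1}P+O(hD),\\
m_+&=A_+m+P\bar\Sigma^{-1}\zeta_++O(h\sqrt D).
\end{aligned}
$$

This proves (i). Since $\operatorname{tr}(U\Pi X)=\operatorname{tr}(UX)$, taking conditional expectations yields, each up to $O(hD)$,

$$
\begin{aligned}
\mathbb E_ty_+&=y+\omega\, m^\top\mathcal N(U)m-\operatorname{tr}(UP\bar\Sigma^{-1}P),\\
\mathbb E_t[m_+^\top Wm_+]&=m^\top\mathcal T(W)m+\alpha\, m^\top Hb(P)+\operatorname{tr}(WP\bar\Sigma^{-1}\Sigma\bar\Sigma^{-1}P),\\
\mathbb E_t[b(P_+)^\top m_+]&=b(P)^\top(I-\alpha H)m .
\end{aligned}
$$

The first line gives (ii). In the sum of all three lines, the terms $\pm\alpha\, m^\top Hb(P)$ cancel, which gives (iii).

For (iv), the Lipschitz Hessian gives $\nabla f(\theta_+)=\nabla f(\theta)-\alpha\nabla^2f(\theta_+)m+O(|m|^2)$. Hence

$$
e_+=(I-K_+)\big(e-\alpha(B_+-\nabla^2f(\theta_+))m+O(|m|^2)\big)+K_+\big(g_+-\nabla f(\theta_+)\big).
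$$

Replacing $K_+$ by $\tilde K_+$ costs $O(|m|^2)$. The noise $w_+$ is conditionally centered because $\tilde K_+$ and $\theta_+$ are $\mathcal F_t$-measurable, and its bound follows from (A1). ∎

**Lemma 2.** *In the subcritical case, there are $U=\Pi U\succ0$ and $W\succ0$ such that $\Phi(m,P)\le-c(|m|^2+\|P\|^2)$ for all $m$ and all symmetric $P=\Pi P$. In the supercritical case under (A3), there are such $U,W$ with $\Phi(m,P)\ge c(|m|^2+\|P\|^2)$.*

*Proof.* Write $\Phi=m^\top\Phi_1m+\Phi_2(P)$, and let $\eta>0$ be sufficiently small.

*Full filter.* Here $\Phi_2(P)=\operatorname{tr}((W-U)P\Sigma^{-1}P)$.

In the subcritical case, take $W=\sum_{j\ge0}(\mathcal T+\omega\mathcal N)^j(I)$ and $U=(1+\eta)W$. Then $\Phi_1=-I+\eta\omega\mathcal N(W)\prec0$ and $\Phi_2\le-c\|P\|^2$.

In the supercritical case, let $\mu=\operatorname{sr}(\mathcal T+\omega\mathcal N)>1$. A linear map that preserves the positive semidefinite cone has an eigenvector in that cone whose eigenvalue is the spectral radius (Berman and Plemmons, 1994, Chapter 1). Let $W\ne0$ be such an eigenvector. By (A3), $\mu W\succeq\mathcal N(W)\succ0$. With $U=(1-\eta)W$, we get $\Phi_1=(\mu-1)W-\eta\omega\mathcal N(W)\succ0$ and $\Phi_2\ge c\|P\|^2$.

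*Scalar filter.* Take $U=I$. With $\bar\Sigma=\sigma I$, we have $\Phi_2(pI)=(p/\sigma)^2(\operatorname{tr}(W\Sigma)-\operatorname{tr}\Sigma)$.

In the subcritical case, take $W=\sum_{j\ge0}\mathcal T^j(\omega\mathcal N(I)+\eta I)$. Then $\Phi_1=-\eta I$. By self-adjointness, $\operatorname{tr}(W\Sigma)=\omega\rho\operatorname{tr}\Sigma+O(\eta)<\operatorname{tr}\Sigma$.

In the supercritical case, take $W=(1-\eta)\omega\sum_{j<N}\mathcal T^j\mathcal N(I)$. Since $\omega\rho>1$, we have $\operatorname{tr}(W\Sigma)>\operatorname{tr}\Sigma$ for large $N$ and small $\eta$. By (A3), $W\succ0$ and

$$
\Phi_1=\eta\omega\mathcal N(I)+(1-\eta)\omega\mathcal T^N\mathcal N(I)\succ0 .\qquad∎
$$

**Lemma 3.** *For every $\bar h>0$, there are $r>0$ and an integer $\ell$ with the following property. If $t>\ell$ and $|\theta_j-\theta_*|\le r$ for all $j\in[t-\ell,t+1]$, then $h_t\le\bar h$.*

*Proof.* The hypothesis gives $|m_j|\le2r/\alpha$ for $t-\ell\le j\le t$. Let $\sigma_{\max}$ bound $\|\Sigma_j\|$ near $\theta_*$. By (2), $\|P_{t-\ell}\|\le\sigma_{\max}$, and for $t-\ell<j\le t$,

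$$
\|P_j\|\le\psi\big(\|P_{j-1}\|+Cr^2\big),\qquad\psi(x)=\big(1/x+1/\sigma_{\max}\big)^{-1}.
$$

The function $\psi$ is increasing and $1$-Lipschitz, so $\|P_t\|\le\sigma_{\max}/(\ell+1)+C\ell r^2$. Choose $\ell$ large and then $r$ small. ∎
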